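\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\He}{\mathrm{He}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\lk}{leak}
\newcommand{\para}[1]{\par\medskip\noindent\textit{#1}}

\title[Optimal and proper testable learning of PTFs]{Asymptotically Optimal and Proper Testable Learning of Polynomial Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

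\begin{document}

\begin{abstract}
In the testable learning model of Rubinfeld \& Vasilyan, a tester has to accept Gaussian data, and an agnostic learner is responsible for whatever data the tester lets through. Slot, Tiegel \& Wiedmer showed that degree-$d$ polynomial threshold functions (PTFs) can be learned in this model, with excess error $\e$, in time $(n/\e)^{O_d(\e^{-4d\cdot7^d})}$. Diakonikolas \& Kane have since lowered the exponent to $d^2/\e^2$ times logarithmic factors. Statistical query algorithms need exponent $\Omega(d^2/\e^2)$ even without testing. We close this gap for small $\e$, by showing that time $n^{O(d^2/\e^2)+O_d(1)}$ suffices. To do so, we prove that matching $O(d^2/\e^2)+O_d(1)$ Gaussian moments fools degree-$d$ PTFs, which is a conjecture of Kane up to the additive term. As a secondary result, we show for all $d$ and $\e$ that the learner can be made to output a degree-$d$ PTF, at an additive cost in time that does not depend on $n$.
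\end{abstract}

\maketitle

\section{Introduction}

In the \emph{agnostic model} of learning, we see independent samples from a distribution $\mathcal D_{\rm joint}$ on $\R^n\times\{\pm1\}$ and compete against a class $\mathcal F$ of boolean functions. Write $\err(f)=\mathbb P(f(x)\ne y)$ and $\opt=\inf_{f\in\mathcal F}\err(f)$. The goal is a hypothesis $\hat f$ with $\err(\hat f)\le\opt+\e$. The learner is \emph{proper} if $\hat f\in\mathcal F$. In this paper, $\mathcal F$ is the class of degree-$d$ \emph{polynomial threshold functions} (PTFs), that is, of functions $\sign(p)$ with $\deg p\le d$.

Efficient agnostic learners for PTFs are known only under assumptions on the distribution of $x$. The most common one is that $x$ follows the standard Gaussian $\gamma=\mathcal N(0,I_n)$. This cannot be verified from a sample of reasonable size, and if it is false the learner promises nothing.

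\subsection{Testable learning}
Rubinfeld \& Vasilyan~\cite{RV} proposed to let the algorithm check as much of the assumption as it needs.

\begin{definition}[Testable learning~\cite{RV}]
A tester-learner pair testably learns $\mathcal F$ with respect to $\gamma$ up to error $\e$ if the following hold for every $\mathcal D_{\rm joint}$.
\begin{enumerate}
\item (Soundness). The probability that the tester accepts and the learner outputs $\hat f$ with $\err(\hat f)>\opt+\e$ is at most $0.01$.
\item (Completeness). If $x\sim\gamma$, the tester accepts with probability at least $0.99$.
\end{enumerate}
\end{definition}

\para{What does testing cost for PTFs?}
The main theorem of Slot, Tiegel \& Wiedmer~\cite{STW} gives time and sample complexity $(n/\e)^{O_d(\e^{-4d\cdot7^d})}$. The best known bound is due to Diakonikolas \& Kane~\cite{DK}. They prove that the exponent of $n$ can be taken to be $O((d/\e)^2\log^6(d/\e))$, and they sketch a refinement to $O((d/\e)^2\log^2(2d))$. In the other direction, statistical query (SQ) algorithms have complexity $n^{\Omega(d^2/\e^2)}$ for large $n$, even when $x$ is known to be Gaussian~\cite{DKPZ}. These results leave room for testing to cost an unbounded factor in the exponent. Moreover, both learners are improper: the degree of their hypothesis is of the same order as the exponent.

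\subsection{Our contributions}
Throughout, $O(\cdot)$ hides absolute constants and $O_d(\cdot)$ hides constants that depend only on $d$. Our main result removes all logarithmic factors.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:intro}
Degree-$d$ PTFs can be testably learned with respect to $\gamma$ up to error $\e$ in time and sample complexity
\[
n^{O(d^2/\e^2)+O_d(1)}.
\]
\end{theorem}

For every $d$ and all $\e\le\e_0(d)$, this is $n^{O(d^2/\e^2)}$, and the exponent matches the SQ lower bound up to an absolute constant. The theorem follows from a new bound on the number of moments needed to fool PTFs (Proposition~\ref{prop:fool}). That bound confirms, for $\e\le\e_0(d)$, Kane's conjecture~\cite{KaneFool} that $O(d^2/\e^2)$-wise independent Gaussians suffice.

Our second result strengthens the conclusion, and does so for all $d$ and $\e$.

\begin{theorem}[Informal version of Theorem~\ref{thm:proper}]\label{thm:introproper}
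Degree-$d$ PTFs can be testably and \emph{properly} learned with the same sample complexity, and with additional running time $(1/\e)^{O_d(\e^{-11d^3})}$.
\end{theorem}

We know of no earlier efficient proper tester-learner with error $\opt+\e$ for any $d\ge2$. As $11d^3\le4d\cdot7^d$, the total time stays within the bound of~\cite{STW} for improper learning.

\para{Limitations.}
The term $O_d(1)$ in Theorem~\ref{thm:intro} comes from a compactness argument, and we give no estimate for it. For $\e>\e_0(d)$ we use the exponent of~\cite{DK} and do not improve it. Whether Kane's conjecture holds without an additive term remains open. The tester behind Theorem~\ref{thm:intro} only checks moments of $x$, but the one behind Theorem~\ref{thm:introproper} also reads the labels.

\subsection{Previous work}
Like~\cite{STW} and~\cite{DK}, we rely on the link between testable learning and fooling found by Gollakota, Klivans \& Kothari~\cite{GKK}.

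\para{Fooling PTFs.}
The proof in~\cite{STW} adapts an argument of Kane~\cite{KaneFool}. The work closest to ours is~\cite{DK}, which introduced smoothing by the Ornstein--Uhlenbeck wave operator. We work in its framework. In particular, Lemma~\ref{lem:leak} and the dyadic summation in Section~\ref{sec:fool} carry out the sketch in the closing remark of~\cite{DK}. What we add is the treatment of clustered roots in Sections~\ref{sec:uni} and~\ref{sec:rigid}. It starts from an anticoncentration bound for pairs of polynomials due to Kane~\cite{KaneStruct}.

\para{Proper learning.}
For arbitrary marginals, proper agnostic learning of PTFs is hard under the Unique Games Conjecture~\cite{DOSW}. Under $\gamma$, proper learners are known for halfspaces~\cite{DKKTZ} and for functions of halfspaces~\cite{TV}, and~\cite{DKKTZ} names PTFs as a further goal. The method of~\cite{DKKTZ} is to search the top eigenspace of a gradient covariance matrix. We use matrices of higher derivatives in the same role. Spaces of quadratic features are recovered in~\cite{DKMRT}, in order to learn intersections of degree-$2$ PTFs without noise.

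\section{Technical overview}

\subsection{Preliminaries}
We assume $n\ge2$, $d\ge1$ and $0<\e\le1/2$, and we set $\sign(0)=1$. All sets are Borel. We write $\cP_k$ for the real polynomials on $\R^n$ of degree at most $k$. For vectors and tensors, $|\cdot|$ is the Euclidean norm of the entries, and $\langle\cdot,\cdot\rangle$ is the entrywise bilinear pairing. The tensor of $j$-th partial derivatives of $p$ is $\nabla^jp$. Expectations of functions on $\R^n$ and the norms $\|\cdot\|_t$ refer to $\gamma$ unless indicated otherwise, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. Running times count arithmetic operations.

\begin{fact}\label{fact}
Let $q\in\cP_k$ be nonzero, with $k\ge1$.
\begin{enumerate}
\item[(a)] (Hypercontractivity~\cite{OD}). $\|q\|_t\le(t-1)^{k/2}\|q\|_2$ for $t\ge2$. By H\"older's inequality, it follows that $\|q\|_2\le3^k\|q\|_1$.
\item[(b)] (Carbery--Wright~\cite{CW}). $\gamma(|q|\le t\|q\|_2)=O(kt^{1/k})$ for $t>0$.
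\item[(c)] (\cite[Lemma 7]{DK}). For $t>0$, we have $|\nabla^jq|\le t^j|q|$ for all $j\ge1$ outside a set of measure $O(k/t)$.
\item[(d)] (\cite{KaneNS}). For independent $X,Z\sim\gamma$ and $\sigma\in[0,1]$, the signs of $q(X)$ and $q(\sqrt{1-\sigma^2}X+\sigma Z)$ differ with probability $O(k\sigma)$.
\end{enumerate}
\end{fact}

\subsection{Review of existing techniques}\label{sec:review}
A distribution $\nu$ \emph{matches $k$ moments} if $\E_\nu q=\E q$ for all $q\in\cP_k$. We say that $k$ moments \emph{$\e$-fool} $f$ if $|\E_\nu f-\E f|\le\e$ for all such $\nu$.

\begin{lemma}[Duality, see~\cite{GKK}]\label{lem:dual}
If $k$ moments $(\e/2)$-fool $f:\R^n\to\{\pm1\}$, then there are $q_-,q_+\in\cP_k$ with $q_-\le f\le q_+$ everywhere and $\E[q_+-q_-]\le\e$.
\end{lemma}

\begin{theorem}[{\cite[Theorem 14 and its proof]{DK}}]\label{thm:DK}
Every degree-$d$ PTF is $\e$-fooled by $O((d/\e)^2\log^6(2d/\e))$ moments.
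\end{theorem}

\para{Smoothing with the wave operator.}
Let $L=-\Delta+x\cdot\nabla$. It multiplies Hermite polynomials of degree $m$ by $m$. The operator $\cos(t\sqrt L)$ is a contraction on $L^2(\gamma)$, and it has \emph{finite speed of propagation}: if $u$ is supported on $S$, then $\cos(t\sqrt L)u$ is supported within distance $|t|$ of $S$. See~\cite[Theorem 5.4]{vNP} and~\cite[Lemma 3]{DK}.

Fix once and for all a real random variable $T$ with finite moments of all orders, whose characteristic function vanishes outside $[-1,1]$. For instance, its density can be proportional to $|\hat h|^2$ for a smooth bump $h$ on $[-\frac12,\frac12]$. For a scale $0<r\le1/2$, put
\[
W=\E_T\cos(rT\sqrt L).
\]
Then $W1=1$, $\|Wu\|_2\le\|u\|_2$, and $Wu$ is a polynomial of degree at most $r^{-2}$. Whenever $r$ is given, $\nu$ denotes an arbitrary distribution matching $4r^{-2}$ moments. Thus $\|q\|_\nu=\|q\|_2$ if $\deg q\le2r^{-2}$. We define the \emph{leakage} from $S$ into $A$ by
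\[
\lk(S,A)=\|\one_A\,W\one_S\|_\nu .
\]
It is at most $\gamma(S)^{1/2}$. It is subadditive in $A$, and in $S$ over disjoint unions. Set $c_j=(\E|2T|^{3j})^{1/3}$, which depends on $j$ only.

\begin{lemma}[after~\cite{DK}]\label{lem:leak}
Let $\pi\in\cP_D$ with $3D\le r^{-2}$. Suppose that on $S$ we have $\pi>0$ and $r^j|\nabla^j\pi|\le a_j\pi$ for $1\le j\le D$, where $a_j\ge0$. Put $\Lambda=\sum_jc_ja_j$. Then
\[
\lk(S,\{\pi\le0\})\le40\Lambda^2\gamma(S)^{1/2}.
\]
\end{lemma}

Lemmas~\ref{lem:dual} and~\ref{lem:leak} are proved in Appendix~\ref{app}.

\subsection{Overview of the proof of Theorem~\ref{thm:intro}}
Our main technical result is the following.

\begin{proposition}\label{prop:fool}
There are an absolute constant $C_0$ and numbers $k_0(d)$ such that, for all $k\ge k_0(d)$ and in every dimension, $k$ moments $(C_0d/\sqrt k)$-fool every degree-$d$ PTF.
\end{proposition}

We describe the idea informally here; the proof is in Section~\ref{sec:main}.

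\para{Where the logarithm comes from.}
The argument of~\cite{DK} applies Lemma~\ref{lem:leak} to the polynomial $p$ that defines the PTF. This involves all of $c_1,\dots,c_d$. The support condition on $T$ forces these constants to grow quickly, and the choice of $T$ made in~\cite{DK} loses a factor $\log d$. The loss already appears for $p=x_1^d$, which grows exponentially over $d$ consecutive steps in the relevant region. In this example one should apply the lemma to $\pi=x_1$ instead. We look for such a replacement in general.

\para{Position and shape.}
Only a set of measure $O_d(r)$ is problematic. We first show that, outside a set of measure $o(r)$, the polynomial $p$ looks at scale $r$ like a polynomial in a single linear form. Now restrict $p$ to the line through $x$ in a fixed random complex direction. When $x$ moves by $O(r)$, this univariate polynomial is essentially just translated. We describe it by its \emph{position}, which records the centroid of its nearby roots, and by its \emph{shape}, which is what remains after centering. The position is locally linear in $x$, so controlling it needs only $c_1$ and $c_2$. The shape is locally constant, so the large constants $c_j$ multiply quantities that tend to zero. Together, position and shape determine the sign of $p$ at every point of $\R^n$, and hence also under $\nu$.

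\subsection{Proper learning}
For Theorem~\ref{thm:introproper}, the tester additionally looks for a bounded function $g$ on Gaussian space whose low-degree moments agree with those of the labels. By Lemma~\ref{lem:dual}, it then suffices to find the PTF that correlates best with $g$ under $\gamma$. We consider a maximizer $p$ of a smoothed and penalized version of this problem. Its first- and second-order optimality conditions bound $\nabla^jp$ in terms of lower derivatives of $p$ and derivatives of the smoothed $g$. By induction, $p$ is close to a space that can be computed from $g$ and whose dimension does not depend on $n$. We search this space exhaustively.

\section{Testable learning with the optimal exponent}\label{sec:main}

Let $C$ be a sufficiently large absolute constant, and put
\begin{equation}\label{eq:K}
K=\Big\lceil\min\Big\{\frac{Cd^2}{\e^2}+k_0(d),\ \frac{Cd^2}{\e^2}\log^6\frac{2d}{\e}\Big\}\Big\rceil .
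\end{equation}

\begin{theorem}[Formal version of Theorem~\ref{thm:intro}]\label{thm:main}
Fix $d$. For every $\e$, degree-$d$ PTFs on $\R^n$ can be testably learned with respect to $\gamma$ up to error $\e$ in time and sample complexity $n^{O(K)}$.
\end{theorem}

In Sections~\ref{sec:uni}--\ref{sec:fool}, $p\in\cP_d$ is nonconstant and
\[
\lambda(x)=r\max_{1\le j\le d}\big(|\nabla^jp(x)|/|p(x)|\big)^{1/j}\in(0,\infty],
\]
with $\lambda=\infty$ where $p=0$. By Fact~\ref{fact}(c),
\begin{equation}\label{eq:lambda}
\gamma(\lambda>1/\ell)=O(\ell dr)\qquad(\ell>0).
\end{equation}

\subsection{Polynomials are locally univariate}\label{sec:uni}
For real vectors, write $|u\wedge w|^2=|u|^2|w|^2-\langle u,w\rangle^2$. The next lemma is a case of the strong anticoncentration bound of~\cite{KaneStruct}. A proof is included in Appendix~\ref{app}.

\begin{lemma}\label{lem:pair}
For $a,b\in\cP_d$, we have
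\[
\gamma\big(|\nabla a\wedge\nabla b|>r^{-3/2}|ab|\big)=O_d\big(r^{3/2}\log^2(1/r)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:uni}
Outside a set of measure $O_d(r^{3/2}\log^2(1/r))$, every $x$ with $\lambda(x)\le1$ has an expansion
\begin{equation}\label{eq:uni}
\frac{p(x+rh)}{p(x)}=\phi(\langle u,h\rangle)+\sum_{j=1}^d\langle E_j,h^{\otimes j}\rangle .
\end{equation}
Here $u$ is a unit vector, $\phi$ is a polynomial of degree at most $d$ with $\phi(0)=1$ and $|\phi^{(j)}(0)|\le\lambda(x)^j$, and the $E_j$ are symmetric tensors with $|E_j|=O_d(r^{1/4})$. All of these depend measurably on $x$.
\end{lemma}

\begin{proof}
Let $Q=(p,r\nabla p,\dots,r^{d-1}\nabla^{d-1}p)$, and let $J$ be $r$ times the Jacobian of $Q$ at $x$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $J$, and let $u$ be a top right singular vector, chosen measurably. Put
\[
\kappa^2=\sum_{i\ge2}\sigma_i^2=|J(I-uu^\top)|^2 .
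\]
As in~\cite{KM,DK}, we project randomly. Let $a=\langle y,Q\rangle$ and $b=\langle y',Q\rangle$ for independent standard Gaussian vectors $y,y'$. For fixed $x$,
\[
\E_{y,y'}\big[r^4|\nabla a\wedge\nabla b|^2\big]=\Big(\sum_i\sigma_i^2\Big)^2-\sum_i\sigma_i^4\ge\kappa^4 .
\]
The integrand has degree $4$ in $(y,y')$. By Fact~\ref{fact}(b) and Markov's inequality, there is an absolute $c>0$ such that, with probability at least $1/2$, both $r^2|\nabla a\wedge\nabla b|\ge c\kappa^2$ and $|ab|\le|Q|^2/c$. If $\kappa>r^{1/4}|Q|/c$, these two bounds put $x$ in the event of Lemma~\ref{lem:pair}. By Fubini's theorem, such $x$ have measure $O_d(r^{3/2}\log^2(1/r))$.

For all other $x$ with $\lambda(x)\le1$, we have $|Q|\le\sqrt d\,|p(x)|$, and so $\kappa=O_d(r^{1/4})|p(x)|$. Applying $I-uu^\top$ to any one slot of the symmetric tensor $A_j=r^j\nabla^jp(x)$ gives a tensor of norm at most $\kappa$. Hence $|A_j-\langle A_j,u^{\otimes j}\rangle u^{\otimes j}|\le j\kappa$. Taylor's formula now gives~\eqref{eq:uni}, with $\phi^{(j)}(0)=\langle A_j,u^{\otimes j}\rangle/p(x)$.
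\end{proof}

\subsection{Leakage near a cluster of roots}\label{sec:rigid}
Consider polynomials $F(s,h)=\sum_{i,j}s^i\langle A_{ij},h^{\otimes j}\rangle$ with complex symmetric tensors $A_{ij}$, and put $\|F\|_*=\sum_{i,j}|A_{ij}|$. Symmetrization does not increase norms, so $\|FF'\|_*\le\|F\|_*\|F'\|_*$.

We identify complex polynomials in $s$ of degree at most $d$ with their coefficient vectors in $\CC^{d+1}\cong\R^{2d+2}$. For $\ell\ge1$, let $\cM_\ell$ be the compact set of such polynomials $\Phi$ with $\Phi(0)=1$ and $|\Phi^{(j)}(0)|\le(2/\ell)^j$ for all $j$. Since $e^{2/5}<3/2$,
\begin{equation}\label{eq:pos}
\operatorname{Re}\Phi(t)\ge1/2\qquad(\Phi\in\cM_\ell,\ t\in\CC,\ |t|\le\ell/5).
\end{equation}

\begin{definition}
A point $x$ with $p(x)>0$ is $(\ell,\delta)$-\emph{rigid along} $v\in\CC^n$ if there are $\Phi\in\cM_\ell$ and $\zeta\in\CC^n$ with $|\zeta|\le1$ such that
\begin{equation}\label{eq:rigid}
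\Big\|\frac{p(x+rh+rsv)}{p(x)}-\Phi\big(s+\langle\zeta,h\rangle\big)\Big\|_*\le\delta .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:rigid}
There is an absolute constant $C_1$ with the following property. For all $d$ and $\ell\ge1$ there is $\delta=\delta(d,\ell)>0$ such that, if $r\le\delta$ and all points of $S$ are $(\ell,\delta)$-rigid along the same $v$, then
\[
\lk(S,\{p\le0\})\le C_1\ell^{-2}\gamma(S)^{1/2}.
\]
\end{lemma}

\begin{proof}
Taking $C_1\ge400$, we may assume $\ell\ge20$. Suppose that no $\delta$ works for some $d$ and $\ell$. Then there is a sequence of counterexamples $(n,r,\nu,p,v,S)$ with $\delta\to0$, and necessarily $\gamma(S)>0$. Below, $o(1)$ refers to this sequence and is uniform in $x$. We show that along a subsequence the leakage is at most $(O(\ell^{-2})+o(1))\gamma(S)^{1/2}$. This is a contradiction when $C_1$ is large.

Put $B_x(s)=p(x+rsv)$. Its coefficients are polynomials in $x$ of degree at most $d$, and $B_x(0)=p(x)$. For $x\in S$, the polynomial $B_x/p(x)$ is within $\delta$ of $\cM_\ell$. After passing to a subsequence, its law under $\gamma(\,\cdot\mid S)$ therefore converges weakly to a probability measure $\mu$ on $\cM_\ell$.

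\para{Step 1: position and shape.}
For $0\le m\le d$ and $B=\sum_jb_js^j$ with $b_m\ne0$, define $z_0(B)=0$ and
\[
z_m(B)=\frac{b_{m-1}}{mb_m}\quad(m\ge1),\qquad\Sigma_m(B)=|b_m|^{2d}\,B\big(\cdot-z_m(B)\big).
\]
The factor $|b_m|^{2d}$ clears all denominators. So $\Sigma_m$ extends to a homogeneous polynomial map $\R^{2d+2}\to\R^{2d+2}$ of degree $2d+1$, which vanishes exactly when $b_m=0$. If $\Phi$ has degree exactly $m$, then for all $t\in\CC$,
\begin{equation}\label{eq:equiv}
\Sigma_m(\Phi(\cdot+t))=\Sigma_m(\Phi),\qquad z_m(\Phi(\cdot+t))=z_m(\Phi)+t\quad\text{if }m\ge1 .
\end{equation}
The first identity also holds for $m=0$.

\para{Step 2: finitely many types.}
Choose compact sets $\cK_m\subseteq\cM_\ell$ of polynomials of degree exactly $m$, with total $\mu$-measure greater than $1-\ell^{-4}$. Write $[B]=B/|B|$ and $\rho^*=\ell+d$. The sets
\[
\{[\Phi(\cdot+t)]:\Phi\in\cK_m,\ |t|\le\rho^*+1\}\qquad(0\le m\le d)
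\]
are compact and disjoint. Choose $\beta>0$ such that they are more than $2\beta$ apart. By~\eqref{eq:pos}, we may also assume that the constant coefficient of $[\Phi(\cdot+t)]$ has real part greater than $\beta$ whenever $\Phi\in\cM_\ell$ and $|t|\le\ell/5$.

Take finitely many hyperplanes through the origin of $\R^{2d+2}$, and call the components of their complement \emph{cells}. If the normals form a fine net of the sphere, the cells have small angular diameter. We make it so small that the following holds.
\begin{enumerate}
\item[$(*)$] Let $\Phi\in\cK_m$, let $\Sigma_m(B)$ lie in the same cell as $\Sigma_m(\Phi)$, and put $t=z_m(B)-z_m(\Phi)$. If $|t|\le\rho^*+1$, then $|[B]-[\Phi(\cdot+t)]|\le\beta$.
\end{enumerate}
This is possible because $B$ and $\Phi(\cdot+t)$ are positive multiples of the translates of $\Sigma_m(B)$ and $\Sigma_m(\Phi)$ by the same number $z_m(B)$. That number is bounded, since $z_m$ is bounded on $\cK_m$. After a random rotation of the hyperplanes, we may also assume that $\Sigma_m(\Phi)$ lies in a cell for $\mu$-almost every $\Phi\in\cK_m$.

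The \emph{type} of such a $\Phi$ is $\alpha=(m,\mathcal C,\omega)$, where $\mathcal C$ is the cell of $\Sigma_m(\Phi)$ and $\omega\in\mathbb Z+i\mathbb Z$ is obtained by rounding $z_m(\Phi)$. There are finitely many types. Choose disjoint nonempty compact sets $\cK_\alpha$ of polynomials of type $\alpha$, at most one per type, whose total measure still exceeds $1-\ell^{-4}$. None of these choices depends on the index of the sequence. For $\rho\ge2$, put
\[
A_\alpha(\rho)=\{x\in\R^n:\ \Sigma_m(B_x)\in\mathcal C,\ |z_m(B_x)-\omega|<\rho\}.
\]
These sets have two properties.
\begin{enumerate}
\item[(i)] \emph{We have $p>0$ on $A_\alpha(\ell/10)$.} Apply $(*)$ with any $\Phi\in\cK_\alpha$. Here $|t|\le\ell/10+1\le\ell/5$, so $B_x(0)>0$ by the choice of $\beta$.
\item[(ii)] \emph{Every $x$ lies in at most $9\rho^3$ of the sets $A_\alpha(\rho)$.} For given $m$, there are at most one cell and $9\rho^2$ values of $\omega$. If $\rho\le\rho^*$, then $(*)$ and the choice of $\beta$ determine $m$. Otherwise there are $d+1\le\rho$ values of $m$.
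\end{enumerate}

\para{Step 3: leakage of a single type.}
Let $S_\alpha$ consist of those $x\in S$ for which $B_x/p(x)$ has distance less than $\delta'$ from $\cK_\alpha$. Let $\delta'\to0$ slowly enough. Then the $S_\alpha$ are eventually disjoint, and by weak convergence
\begin{equation}\label{eq:rest}
\gamma\Big(S\setminus\bigcup_\alpha S_\alpha\Big)\le(\ell^{-4}+o(1))\gamma(S).
\end{equation}
We claim that for each fixed $\rho\ge2$,
\begin{equation}\label{eq:type}
\lk\big(S_\alpha,A_\alpha(\rho)^c\big)\le\big(O(\rho^{-4})+o(1)\big)\gamma(S_\alpha)^{1/2}.
\end{equation}
For $x\in S_\alpha$, inequality~\eqref{eq:rigid} holds with some $\Phi\in\cK_\alpha$ and with $o(1)$ in place of $\delta$. Let $\Pi$ be a fixed real homogeneous polynomial on $\R^{2d+2}$, and put $\pi(x)=\Pi(B_x)$. By submultiplicativity of $\|\cdot\|_*$,
\begin{equation}\label{eq:compose}
\Big\|\frac{\pi(x+rh)}{p(x)^{\deg\Pi}}-\Pi\big(\Phi(\cdot+\langle\zeta,h\rangle)\big)\Big\|_*=o(1),
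\end{equation}
as polynomials in $h\in\R^n$. The set $A_\alpha(\rho)$ is defined by a fixed number of inequalities $\pi>0$ of this form, each of degree at most $d(2d+1)$. They are of two kinds.

The cell is defined by polynomials $\Pi=\langle\theta,\Sigma_m\rangle$, with $\theta$ normal to one of the hyperplanes. By~\eqref{eq:equiv}, the second term in~\eqref{eq:compose} is then the constant $\Pi(\Phi)$. It is bounded below by a positive number on the compact set $\cK_\alpha$. So Lemma~\ref{lem:leak} applies to $S_\alpha$ with all $a_j=o(1)$.

For $m\ge1$, the condition on $z_m$ is given by $\Pi(B)=\rho^2|mb_m|^2-|b_{m-1}-\omega mb_m|^2$. By~\eqref{eq:equiv}, the second term in~\eqref{eq:compose} is now
\[
\rho^2-|z_m(\Phi)-\omega+\langle\zeta,h\rangle|^2
\]
times a factor that is bounded below on $\cK_\alpha$. This is a quadratic in $h$. At $h=0$ its value is at least $3\rho^2/4$, and its gradient and Hessian have norm at most $2$. So Lemma~\ref{lem:leak} applies with $a_1=a_2=3\rho^{-2}$ and $a_j=o(1)$ for $j\ge3$. Thus $\Lambda=3(c_1+c_2)\rho^{-2}+o(1)$. Summing over the defining inequalities proves~\eqref{eq:type}.

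\para{Step 4: summing over types.}
Let $w_\alpha=W\one_{S_\alpha}$ and $\rho_i=2^i\ell/10$. By (i), for every $I$,
\[
\one_{p\le0}\Big|\sum_\alpha w_\alpha\Big|\le\sum_{i=0}^{I-1}\sum_\alpha\one_{A_\alpha(\rho_{i+1})\setminus A_\alpha(\rho_i)}|w_\alpha|+\sum_\alpha\one_{A_\alpha(\rho_I)^c}|w_\alpha| .
\]
By (ii), Cauchy--Schwarz and~\eqref{eq:type}, the term with index $i$ has $\|\cdot\|_\nu$-norm at most
\[
3\rho_{i+1}^{3/2}\Big(\sum_\alpha\lk(S_\alpha,A_\alpha(\rho_i)^c)^2\Big)^{1/2}\le\big(O(\rho_i^{-5/2})+o(1)\big)\gamma(S)^{1/2}.
\]
The number of types is fixed. So by~\eqref{eq:type} we can fix $I$ such that the last sum has norm at most $(\ell^{-2}+o(1))\gamma(S)^{1/2}$. By~\eqref{eq:rest}, the rest of $S$ leaks at most the same amount. The total is $(O(\ell^{-2})+o(1))\gamma(S)^{1/2}$, as required.
\end{proof}

\subsection{Fooling PTFs}\label{sec:fool}
Put $S_0=\{\lambda>1/2\}$ and $S_i=\{2^{-i-1}<\lambda\le2^{-i}\}$ for $i\ge1$. These sets partition $\R^n$, and $\gamma(S_i)=O(2^idr)$ by~\eqref{eq:lambda}.

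\begin{lemma}\label{lem:level}
There is $r_0(d)>0$ such that, for all $r\le r_0(d)$ and all $i\ge0$,
\[
\lk\big(S_i\cap\{p>0\},\{p\le0\}\big)=O\big(4^{-i}(2^idr)^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Write $\ell=2^i$ and $S=S_i\cap\{p>0\}$. The case $i=0$ is trivial. If $i\ge1$ and $\ell\ge c_2+\dots+c_d$, apply Lemma~\ref{lem:leak} to $p$ with $a_j=\ell^{-j}$. Then $\Lambda\le(c_1+1)/\ell$, and we are done. Only finitely many $\ell$ remain for each $d$, so we may fix $\ell\ge2$ and let $r\to0$.

Let $S'\subseteq S$ be the set of points with an expansion~\eqref{eq:uni}. By Lemma~\ref{lem:uni}, $S\setminus S'$ has measure $o(r)$, so it leaks $o(\sqrt r)$.

Let $v$ be a standard complex Gaussian vector. For every symmetric tensor $A$ of order $j$, we have $\E_v|\langle A,v^{\otimes j}\rangle|^2=j!\,|A|^2$. (A real $v$ would produce trace terms here.) Fix $x\in S'$ and apply this identity to the slices of the $E_j$. It shows that
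\[
F_x(s,h)=\sum_j\langle E_j,(h+sv)^{\otimes j}\rangle
\]
satisfies $\E_v\|F_x\|_*=O_d(r^{1/4})$. Moreover, $\langle u,v\rangle$ is a standard complex Gaussian. For $a\in\mathbb Z$, put
\[
S^{(a)}=\{x\in S':\ 2^a\le|\langle u,v\rangle|<2^{a+1},\ \|F_x\|_*\le r^{1/8}\}.
\]
Then $\E_v\gamma(S^{(a)})\le4^{1-|a|}\gamma(S)$. The set $S''$ of points of $S'$ that lie in no $S^{(a)}$ with $|a|\le2i$ satisfies $\E_v\gamma(S'')\le(O(\ell^{-4})+O_d(r^{1/8}))\gamma(S)$.

Let $x\in S^{(a)}$ with $|a|\le2i$, and put $g=2^{-a}\langle u,v\rangle$, so that $1\le|g|<2$. Substitute $h+s2^{-a}v$ for $h$ in the polynomial identity~\eqref{eq:uni}. This shows that $x$ is $(\ell,\ell^{2d}r^{1/8})$-rigid along $2^{-a}v$, with $\Phi(s)=\phi(gs)$ and $\zeta=u/g$. For small $r$, Lemma~\ref{lem:rigid} therefore gives, for every $v$,
\[
\lk(S',\{p\le0\})\le C_1\ell^{-2}\sum_{|a|\le2i}\gamma(S^{(a)})^{1/2}+\gamma(S'')^{1/2}.
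\]
By Jensen's inequality, the right side has expectation $O(\ell^{-2})\gamma(S)^{1/2}$ over $v$ when $r$ is small. Since $\gamma(S)=O(\ell dr)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fool}]
Let $r=2/\sqrt k\le r_0(d)$ and $f=\sign(p)$. We may assume that $p$ is nonconstant. Put $w_i=W\one_{S_i}$, $w_i'=W(f\one_{S_i})$ and $S_i^\pm=S_i\cap\{\pm p>0\}$. As $\gamma(p=0)=0$,
\[
fw_j-w_j'=(f-1)W\one_{S_j^+}+(f+1)W\one_{S_j^-}.
\]
Lemma~\ref{lem:level} for $p$ and $-p$ gives $\|fw_j-w_j'\|_\nu=O(2^{-3j/2}\sqrt{dr})$. Also $\|w_i\|_\nu=O(2^{i/2}\sqrt{dr})$. Hence
\[
\big|\E_\nu[fw_iw_j]-\E_\nu[w_iw_j']\big|=O(2^{i/2-3j/2}dr).
\]
This holds in particular for $\nu=\gamma$, and $\E_\nu[w_iw_j']=\E[w_iw_j']$ by moment matching. Finally, $\sum_iw_i=1$ in both $L^2(\nu)$ and $L^2(\gamma)$. Expanding $f=f\cdot(\sum_iw_i)^2$ yields
\[
|\E_\nu f-\E f|\le\sum_{0\le i\le j}O(2^{i/2-3j/2}dr)=O(dr).\qedhere
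\]
\end{proof}

\subsection{Proof of testable learning}\label{sec:learn}
This step follows~\cite{GKK}. We give the details because Section~\ref{sec:proper} uses them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescaling $\e$ by a constant changes $K$ by a constant factor, so it suffices to reach error $\opt+O(\e)$. Let $H(x)\in\R^N$ list the orthonormal Hermite polynomials of degree at most $K$, so that $N\le(n+1)^K$. Put $\eta=3^{-K}\e$. Draw $O(N/\eta^2)=n^{O(K)}$ samples, with a large implied constant, and write $\hE$ for the sample mean. By VC theory, with probability $0.999$ all degree-$K$ PTFs have empirical error within $\e$ of their true error.

The tester accepts if $|\hE H-\E H|\le\eta$. Since $\E|H|^2=N$, Chebyshev's inequality shows that Gaussian data pass with probability $0.999$.

Suppose that the tester accepts, and let $f$ be a degree-$d$ PTF. By Proposition~\ref{prop:fool} and Theorem~\ref{thm:DK}, $K$ moments $(\e/2)$-fool $f$. Take $q_\pm\in\cP_K$ from Lemma~\ref{lem:dual}. By Fact~\ref{fact}(a), we have $\|q_+-q_-\|_2\le3^K\e$ and $\|q_+\|_2\le2\cdot3^K$. Hence
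\begin{equation}\label{eq:emp}
\hE|f-q_+|\le\hE[q_+-q_-]\le\e+\eta\|q_+-q_-\|_2\le2\e .
\end{equation}
As in~\cite{KKMS}, the learner minimizes $\hE|y-q|$ over $q\in\cP_K$ and outputs $\sign(q-t)$ for the empirically best $t$. A uniformly random $t\in[-1,1]$ has expected empirical error at most $\frac12\hE|y-q|$. By~\eqref{eq:emp}, this is at most $\frac12\hE|y-f|+\e$. The true error is therefore at most $\opt+3\e$.
\end{proof}

\section{Proper testable learning}\label{sec:proper}

\begin{theorem}[Formal version of Theorem~\ref{thm:introproper}]\label{thm:proper}
Fix $d$, and let $K$ be as in~\eqref{eq:K}. Degree-$d$ PTFs can be testably learned with respect to $\gamma$ up to error $\e$ by a learner that outputs a degree-$d$ PTF, using $n^{O(K)}$ samples and time
\[
n^{O(K)}+(1/\e)^{O_d(\e^{-11d^3})}.
\]
\end{theorem}

We keep the notation $H$, $N$ and $\eta$ from Section~\ref{sec:learn}.

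\subsection{Moving the labels to Gaussian space}
The next lemma is a boosting argument of the kind used in~\cite{TTV,DDFS} to find bounded functions with prescribed moments.

\begin{lemma}\label{lem:surr}
Given $b\in\R^N$, an algorithm running in time $\mathrm{poly}(N/\eta)$ either rejects or returns a function $g:\R^n\to[-1,1]$ that can be evaluated in time $\mathrm{poly}(N)$. With probability $0.999$, both of the following hold.
\begin{enumerate}
\item If $g$ is returned, then $|\E[gH]-b|\le7\eta$.
\item If some $g^*:\R^n\to[-1,1]$ has $|\E[g^*H]-b|\le\eta$, the algorithm does not reject.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(t)=t^2/2$ for $|t|\le1$ and $\chi(t)=|t|-1/2$ otherwise. For $c\in\R^N$, put $g_c=\chi'(\langle c,H\rangle)$ and $\Psi(c)=\E\chi(\langle c,H\rangle)-\langle c,b\rangle$. The gradient $\nabla\Psi(c)=\E[g_cH]-b$ is $1$-Lipschitz.

Start from $c=0$ and run at most $\lceil\eta^{-2}\rceil$ rounds. In each round, compute an estimate $D$ of $\nabla\Psi(c)$ from $O(N\eta^{-4})$ freshly generated Gaussian points. Return $g_c$ if $|D|\le6\eta$, and otherwise replace $c$ by $c-D$. Reject if no round returns. With probability $0.999$, all estimates have error at most $\eta$, which gives (1).

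In the situation of (2), we have $\Psi(c)+\eta|c|\ge-1/2$ for all $c$, because $\chi(t)\ge|t|-1/2$. This quantity starts at $0$, and each update changes it by at most $-|D|^2/2+2\eta|D|\le-6\eta^2$. So some round returns.
\end{proof}

\subsection{A small space with a near-optimal polynomial}
Let $g:\R^n\to[-1,1]$. Put $G(x)=\E_Z\,g(\sqrt{1-\e^2}\,x+\e Z)$, where $Z\sim\gamma$. By Fact~\ref{fact}(d),
\begin{equation}\label{eq:ns}
|\E[gf]-\E[Gf]|=O(d\e)\quad\text{for every degree-$d$ PTF }f.
\end{equation}
Let $\mathcal S_j$ be the space of real symmetric tensors of order $j$. Let $\He_j(x)\in\mathcal S_j$ be the Hermite tensor, for which $\|\langle A,\He_j\rangle\|_2^2=j!\,|A|^2$ when $A\in\mathcal S_j$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:dG}
\nabla^jG(x)=\big(\sqrt{1-\e^2}/\e\big)^j\,\E_Z\big[g(\sqrt{1-\e^2}\,x+\e Z)\He_j(Z)\big].
\end{equation}
By Bessel's inequality, $|\nabla^jG|\le\sqrt{j!}\,\e^{-j}$ everywhere.

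Let $\psi(t)=\E_\xi\sign(t-\xi)$ with $\xi\sim\mathcal N(0,1)$. This function is $1$-Lipschitz, and each of its derivatives is bounded. Set
\[
R=\e^{-d-1/2},\qquad\tau=R^{-3d}.
\]
Suppose that subspaces $V_j\subseteq\mathcal S_j$, for $1\le j\le d$, satisfy
\begin{equation}\label{eq:V}
\|\langle e,\nabla^jG\rangle\|_2\le\tau|e|\qquad(e\in\mathcal S_j,\ e\perp V_j).
\end{equation}
Let $U_0=\R$. Let $U_j\subseteq\mathcal S_j$ be spanned by the symmetrizations of $v_1\otimes\dots\otimes v_t$, where $t\ge1$, $v_l\in V_{j_l}$ and $j_1+\dots+j_t=j$. Finally, put
\[
\mathcal U=\Big\{\sum_{j=0}^d\langle A_j,\He_j\rangle:\ A_j\in U_j\Big\}\subseteq\cP_d .
\]

\begin{proposition}\label{prop:space}
There is $\tilde p\in\mathcal U$ with $\|\tilde p\|_2\le R$ such that
\[
\E[G\psi(\tilde p)]\ge\E[Gf]-O_d(\e)\quad\text{for every degree-$d$ PTF }f.
\]
\end{proposition}

In the proof, we test the second variation at a maximizer against its own derivatives. This device is borrowed from the study of stable solutions of reaction-diffusion equations~\cite{CH}.

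\begin{proof}
Let $p$ maximize the continuous function
\[
\mathcal J(p)=\E[G\psi(p)]-R^{-2}\,\E[p\,(1+L)p]
\]
over $\cP_d$. A maximizer exists because $\mathcal J\to-\infty$ at infinity. Since $\mathcal J(p)\ge\mathcal J(0)=0$, we have $\|p\|_2\le R$.

Write a given PTF as $f=\sign(p^*)$ with $\|p^*\|_2=\e^{-d}$. By Fact~\ref{fact}(b), we have $\|f-\psi(p^*)\|_1\le2\,\mathbb P(|p^*|\le|\xi|)=O(d\e)$. The penalty term of $p^*$ is at most $(d+1)\e$. Hence
\[
\E[G\psi(p)]\ge\mathcal J(p)\ge\mathcal J(p^*)\ge\E[Gf]-O_d(\e).
\]
Let $\tilde p$ be the orthogonal projection of $p$ onto $\mathcal U$. It remains to show $\|p-\tilde p\|_2=O_d(\e)$. For $1\le j\le d$, put
\[
\delta_j=\max\{\|\langle e,\nabla^jp\rangle\|_2:\ e\in\mathcal S_j,\ e\perp U_j,\ |e|\le1\}.
\]
As $p=\sum_j\langle\E\nabla^jp,\He_j\rangle/j!$, we have $\|p-\tilde p\|_2^2\le\sum_j\delta_j^2$. So it suffices to prove
\begin{equation}\label{eq:delta}
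\delta_j=O_d(R^{3j-1}\tau).
\end{equation}

\para{The optimality conditions.}
For all $h\in\cP_d$,
\begin{align}
\E[G\psi'(p)h]&=2R^{-2}\,\E[h\,(1+L)p],\label{eq:first}\\
\E[G\psi''(p)h^2]&\le2R^{-2}\,\E[h\,(1+L)h].\label{eq:second}
\end{align}
Fix $e$ as in the definition of $\delta_j$. Write $\partial_e=\langle e,\nabla^j\rangle$ and $q=\partial_ep\in\cP_{d-j}$. The adjoint $\partial_e^*$ in $L^2(\gamma)$ raises degrees by at most $j$, so we may take $h=\partial_e^*q$ in~\eqref{eq:first}. We integrate by parts and use $\partial_eL=(L+j)\partial_e$. This gives
\[
\E\big[q\,\partial_e(G\psi'(p))\big]=2R^{-2}\,\E[q\,(1+L+j)q].
\]
Write $\partial_e(G\psi'(p))=G\psi''(p)q+\mathcal R$. Subtracting~\eqref{eq:second} for $h=q$ leaves
\begin{equation}\label{eq:stable}
2jR^{-2}\|q\|_2^2\le\E[q\mathcal R].
\end{equation}

\para{Bounding the remainder.}
By the product and chain rules, $\mathcal R$ is a sum of $O_d(1)$ terms
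\[
\psi^{(t+1)}(p)\,\langle e,X_0\otimes X_1\otimes\dots\otimes X_t\rangle,\qquad X_0=\nabla^{j_0}G,\quad X_l=\nabla^{j_l}p\ \ (l\ge1).
\]
Here $t\ge0$, $j_0\ge0$ and $j_0+\dots+j_t=j$. Moreover $1\le j_l<j$ for $l\ge1$, because the only term containing $\nabla^jp$ has been removed.

Let $X_l^\perp$ be the component of $X_l$ orthogonal to $U_{j_l}$, and let $e(X_l^\perp)$ be its contraction with $e$. If every $X_l$ is replaced by its projection onto $U_{j_l}$, the pairing vanishes, since $e$ is symmetric and orthogonal to $U_j$. Making these replacements one at a time gives
\[
|\langle e,X_0\otimes\dots\otimes X_t\rangle|\le\sum_{l=0}^t|e(X_l^\perp)|\prod_{l'\ne l}|X_{l'}| .
\]
Each entry of $e(X_l^\perp)$ pairs $X_l^\perp$ with a slice of $e$, and the squared norms of these slices sum to $|e|^2\le1$. Hence $\E|e(X_l^\perp)|^2\le\delta_{j_l}^2$ for $l\ge1$. In the same way $\E|e(X_0^\perp)|^2\le\tau^2$, by~\eqref{eq:V} and $V_{j_0}\subseteq U_{j_0}$. If $j_0=0$, then $X_0^\perp=0$.

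For the other factors, recall that $|X_0|=O_d(\e^{-j_0})=O_d(R^{j_0})$. Fact~\ref{fact}(a) gives $\|q\|_{2d}=O_d(\|q\|_2)$. Applied to each entry and combined with Minkowski's inequality, it also gives $\|\,|X_l|\,\|_{2d}=O_d(\|\,|X_l|\,\|_2)=O_d(R)$ for $l\ge1$. We now apply H\"older's inequality. The summand $l=0$ occurs only if $t\le j-1$, and it contributes $O_d(R^{j-1}\tau)\|q\|_2$ to $\E[q\mathcal R]$. A summand $l\ge1$ contributes $O_d(R^{j_0+t-1}\delta_{j_l})\|q\|_2$, where $j_0+t-1\le j-j_l$. So~\eqref{eq:stable} yields
\[
\delta_j=O_d\Big(R^{j+1}\tau+\sum_{1\le i<j}R^{j-i+2}\delta_i\Big),
\]
and~\eqref{eq:delta} follows by induction on $j$.
\end{proof}

\begin{lemma}\label{lem:list}
Given $g:\R^n\to[-1,1]$, one can compute a list of degree-$d$ PTFs with $n^{O(d)}(1/\e)^{O_d(\e^{-11d^3})}$ operations and evaluations of $g$, such that with probability $0.999$ some $f'$ in the list has $\E[gf']\ge\E[gf]-\e$ for all degree-$d$ PTFs $f$.
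\end{lemma}

\begin{proof}
By rescaling $\e$, it suffices to reach error $O_d(\e)$. The matrix $M_j=\E[\nabla^jG\,(\nabla^jG)^\top]$ on $\mathcal S_j$ is positive semidefinite and has trace $O_d(\e^{-2j})$. Formula~\eqref{eq:dG} with two independent copies of $Z$ gives an unbiased estimator of $M_j$, with second moment $O_d(n^{2j}\e^{-4j})$. By averaging, we obtain with probability $0.999$ symmetric matrices within $\tau^2/4$ of $M_1,\dots,M_d$ in operator norm.

Let $V_j$ be spanned by the eigenvectors of the $j$-th estimate with eigenvalue above $\tau^2/2$. Then~\eqref{eq:V} holds. The quadratic form of $M_j$ is at least $\tau^2/4$ on unit vectors of $V_j$, so $\dim V_j=O_d(\e^{-2j}\tau^{-2})$. Therefore
\[
\dim\mathcal U=O_d(\e^{-2d}\tau^{-2d})=O_d(\e^{-2d-3d^2-6d^3})=O_d(\e^{-11d^3}).
\]
List all functions $\sign(p'-t)$, where $p'$ runs over a grid that is an $\e$-net of the ball of radius $R$ in $\mathcal U$, and $t$ runs over $\lceil1/\e\rceil$ evenly spaced quantiles of $\xi$. The average of $\sign(\cdot-t)$ over these $t$ is uniformly within $O(\e)$ of $\psi$. Proposition~\ref{prop:space} and~\eqref{eq:ns} now give the claim.
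\end{proof}

\subsection{Proof of proper testable learning}
\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Draw a sample and run the moment test as in Section~\ref{sec:learn}. Then apply Lemma~\ref{lem:surr} to $b=\hE[yH]$, and accept if neither step rejects. If $x\sim\gamma$, then $g^*(x)=\E[y\mid x]$ satisfies $|\E[g^*H]-b|\le\eta$ with probability $0.999$. This proves completeness.

The learner applies Lemma~\ref{lem:list} to the returned function $g$, and outputs the member $\hat f$ of the list with the least empirical error. Assume that the tester accepts, that uniform convergence holds, and that both lemmas succeed. For a degree-$d$ PTF $f$, take $q_+$ as in~\eqref{eq:emp}. Then
\[
|\hE[yf]-\E[gf]|\le\hE|f-q_+|+7\eta\|q_+\|_2+\E|q_+-f|\le17\e .
\]
Hence $\hE[y\hat f]\ge\hE[yf]-35\e$ for all such $f$, and $\err(\hat f)\le\opt+O(\e)$. The running time is $n^{O(K)}\cdot(1/\e)^{O_d(\e^{-11d^3})}$. This has the stated form because $ab\le a^2+b^2$. Rescaling $\e$ completes the proof.
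\end{proof}

\appendix
\section{Proofs of the lemmas taken from earlier work}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $H'(x)$ list the nonconstant Hermite polynomials of degree at most $k$. For $a$ in the convex hull of $H'(\R^n)$, let $\varphi(a)$ be the supremum of $\E_\nu f$ over finitely supported $\nu$ with $\E_\nu H'=a$. The function $\varphi$ is bounded and concave. No nonzero polynomial of mean zero is nonnegative, so $0$ is interior to the convex hull. Hence $\varphi$ has a supergradient $c$ at $0$. The polynomial $q_+=\varphi(0)+\langle c,H'\rangle$ satisfies $q_+\ge\varphi(H')\ge f$ and $\E q_+=\varphi(0)\le\E f+\e/2$. The same argument for $-f$ gives $q_-$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
The claim is trivial unless $0<\Lambda\le1$. For $s\in\mathbb Z$, put
\[
S_s=S\cap\{(1+\Lambda)^{s-1}\le\pi<(1+\Lambda)^s\},\qquad w_s=W\one_{S_s},\qquad q_s=1-\frac{\pi}{(1+\Lambda)^s}.
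\]
Removing a set of measure $\alpha$ from $S$ changes the leakage by at most $\sqrt\alpha$. So we may assume that only finitely many $S_s$ are nonempty.

At a point with $\pi<0$, the numbers $y_s=q_s-1$ are positive and form a geometric progression. Thus
\[
\sum_s\frac{(q_s^2-1)^2}{q_s^6}\le4\sum_s\min\{y_s^2,y_s^{-2}\}\le\frac{16}\Lambda .
\]
Where $\pi=0$, the left side vanishes. By Cauchy--Schwarz, on $\{\pi\le0\}$ we get
\begin{equation}\label{eq:cert}
\Big|\sum_sw_s\Big|\le\Big|\sum_sq_s^2w_s\Big|+4\Lambda^{-1/2}\Big(\sum_s(q_s^3w_s)^2\Big)^{1/2}.
\end{equation}
The square of each term on the right is a polynomial of degree at most $4r^{-2}$. So we may compute their norms under $\gamma$.

Put $\Theta=\sum_ja_j|2T|^j$. By Minkowski's inequality, $\E(\Lambda+\Theta)^3\le(2\Lambda)^3$. Fix $T$, and let $v_s=\cos(rT\sqrt L)\one_{S_s}$. Then $\sum_s\|v_s\|_2^2\le\gamma(S)$, and $v_s$ is supported on the set $N_s$ of points within distance $r|T|$ of $\overline{S_s}$. By Taylor's formula,
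\[
|\pi(x')-\pi(x)|\le\Theta\,\pi(x)\qquad(x\in\overline{S_s},\ |x'-x|\le2r|T|).
\]
This has two consequences. First, $|q_s|\le\Lambda+\Theta$ on $N_s$. Second, if $N_s$ meets $N_{s'}$ and $s'>s$, then $(1+\Lambda)^{s'-s-1}\le1+\Theta$, so $s'-s\le1+\Theta/\Lambda$. Each point therefore lies in at most $2(\Lambda+\Theta)/\Lambda$ of the $N_s$. It follows that
\[
\Big\|\sum_sq_s^2v_s\Big\|_2^2\le\frac{2(\Lambda+\Theta)^5}{\Lambda}\gamma(S),\qquad\sum_s\|q_s^3v_s\|_2^2\le(\Lambda+\Theta)^6\gamma(S).
\]
Since $w_s=\E_Tv_s$, Minkowski's inequality bounds the norms of the two terms in~\eqref{eq:cert} by $8\Lambda^2\gamma(S)^{1/2}$ and $32\Lambda^{5/2}\gamma(S)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
We may assume $\|a\|_2=\|b\|_2=1$. For independent $X_1,Y_1,X_2,Y_2\sim\gamma$ and $\theta\in[0,2\pi)^2$, put
\[
X(\theta)=\big(X_1\cos\theta_1+Y_1\sin\theta_1+X_2\cos\theta_2+Y_2\sin\theta_2\big)/\sqrt2 .
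\]
For each $\theta$, the vectors $X$, $\sqrt2\,\partial_1X$ and $\sqrt2\,\partial_2X$ are independent standard Gaussians. Let $F(\theta)=(a,b)(X(\theta))$. Given $X(\theta)$, the expectation of $|\det DF(\theta)|$ is then a positive absolute constant times $|\nabla a\wedge\nabla b|$. By B\'ezout's theorem, each value of $F$ has at most $4d^2$ preimages at which $DF$ is invertible. So the area formula gives
\[
\E\big[|\nabla a\wedge\nabla b|\,\varphi(a,b)\big]\le O(d^2)\int_{\R^2}\varphi\qquad\text{for all }\varphi\ge0 .
\]
Take $\varphi(s,t)=1/|st|$ if $r^{2d}\le|s|,|t|\le1/r$, and $\varphi=0$ otherwise. Its integral is $O_d(\log^2(1/r))$. By Fact~\ref{fact}(b) and Chebyshev's inequality, $(a,b)$ leaves this range with probability $O(dr^2)$. Markov's inequality completes the proof.
\end{proof}

\end{document}
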